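# Convex Loss Minimization Is Nearly Minimax Optimal for Byzantine Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a fraction $\epsilon$ of $m$ clients is Byzantine, and that each client holds $n$ of the $N=mn$ training samples. In dimension $d$, aggregation by Huber loss minimization has error $\tilde O(\epsilon\sqrt{d/n}+\sqrt{d/N})$. The factor $\sqrt d$ in the first term is known to be unavoidable for broad families of losses and regularizers. We show that convexity does not force it. We construct a Huber-type loss, jointly convex in the residuals of all clients, whose minimizer attains the minimax rate $\epsilon/\sqrt n+\sqrt{d/N}$ up to logarithmic factors. The guarantee holds for all $m$ and $d$, against an adversary who sees all data, and without knowledge of $\epsilon$. The same construction gives a convex regularizer with this rate for convex learning problems. The loss is explicit, but our method of evaluating it takes exponential time.

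## 1 Introduction

In federated learning (FL), a server trains a model from messages sent by clients who keep their data locally. Some clients may be Byzantine, meaning that an adversary chooses their messages. Even for Gaussian gradients, no method can then have error of smaller order than
$$\frac{\epsilon}{\sqrt n}+\sqrt{\frac dN};\tag{1}$$
see [2, 3].

Many defenses are based on convex minimization. Zhao, Yu and Wan [1] aggregate gradients by minimizing a multi-dimensional Huber loss. Their error is linear in $\epsilon$, and their parameters do not depend on $\epsilon$. However, the first term of (1) is multiplied by $\sqrt d$, which they identify as the one drawback of the method. Another approach gives each client its own model and ties the models together by a convex penalty [4, 5]. The same factor appears there [5].

Negative results suggest that this loss is inherent. Prasad, Balakrishnan and Ravikumar [6] prove a bias of order $\epsilon\sqrt d$ for radial convex losses. Tian, Li and Avella Medina [7] ask whether the gap is a fundamental limitation of regularization, and establish it for broad classes of regularizers. The known ways around it, such as filtering and depth, depend on the data in a nonconvex way.

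In this paper, we show that a convex loss can attain (1) up to logarithmic factors. Our loss couples the clients, so it is not a sum of one term per client. The main difficulty is that Byzantine clients can exhaust any shared limit on influence by sending very large vectors. We construct a convex set of allowed influences in which small groups have small total influence, and in which most benign clients still fit, whatever the others do.

Our contributions are:

- a convex aggregation loss that is nearly optimal in both $\epsilon$ and $d$ (Theorem 1);
- a convex regularizer with the same rate for the shared model, which shows that the barrier of [7] does not extend to all convex penalties (Theorem 2).

Section 2 defines the method, and Sections 3 and 4 state its guarantees. Section 5 discusses computation, Section 6 compares with related work, and Section 7 concludes. All proofs are in the appendices.

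## 2 The Proposed Method

Let $F$ be the global risk, and let $w^*$ be its minimizer over a compact convex set $\mathcal W\subset\mathbb R^d$. Client $i$ has a local empirical loss with gradient $G_i(w)$. After seeing all data, the adversary chooses a set $\mathcal B\subset[m]$ with $|\mathcal B|\le\epsilon m$. When the server broadcasts $w$, it receives $X_i=G_i(w)$ for $i\notin\mathcal B$ and arbitrary vectors for $i\in\mathcal B$. It computes an aggregate $g(w)$ and updates
$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-g(w_t)/L\big).\tag{2}$$

**Assumption 1.** The maps $G_1,\dots,G_m$ and $\nabla F$ are $L$-Lipschitz on $\mathcal W$.

Fix a noise level $\sigma_0$ and a failure probability $\delta$. Let $N_c$ be the size of a $\sigma_0/(2L\sqrt m)$-net of $\mathcal W$, and put
$$D=d+\ln(3N_c/\delta),\qquad \Lambda=\ln(3mD),\qquad \rho=\sqrt{D/m}.$$
Thus $D$ is $d$ times a logarithm, plus $\ln(1/\delta)$.

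**Assumption 2.** The clients' data are independent, and for all $i$ and $w\in\mathcal W$,
$$\mathbb E\, e^{\langle\lambda,\,G_i(w)-\nabla F(w)\rangle}\le e^{\sigma_0^2\|\lambda\|^2/2}\quad\text{if }\|\lambda\|\le 5\sqrt{D+\ln m}/\sigma_0 .$$

No knowledge of the covariance is required. The assumption covers three standard cases.

- For i.i.d. $\sigma$-sub-Gaussian sample gradients, it holds with $\sigma_0=\sigma/\sqrt n$ for every $n$.
- For the sub-exponential gradients of [1], it holds with $\sigma_0=\sigma/\sqrt n$ once $n\ge25(D+\ln m)$. The finite-sample bound of [1] needs $n$ of this order to give its stated rate.
- For heterogeneous clients, with $\sigma_\mu$-sub-Gaussian client means and $\sigma$-sub-Gaussian gradients around those means, it holds with $\sigma_0^2=\sigma^2/n+\sigma_\mu^2$.

**The loss.** For matrices $Y,O\in\mathbb R^{m\times d}$ with one row per client, define
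$$\Omega(O)=T\sum_{i=1}^m\|O_i\|+\nu\max_{U\in K}\langle U,O\rangle,\qquad \mathcal L(Y)=\min_O\Big\{\tfrac12\|Y-O\|_F^2+\Omega(O)\Big\}.\tag{3}$$
The compact convex set $K$ and the numbers $T,\nu$ are specified below. Both $\Omega$ and $\mathcal L$ are convex. The aggregator is
$$g(w)\in\arg\min_s\ \mathcal L(X_1-s,\dots,X_m-s).\tag{4}$$
For $K=\{0\}$, this is exactly the Huber aggregator of [1] with threshold $T$.

**Parameters.** Fix $\eta\in(0,1/2)$. The same loss will work for every $\epsilon\le1/2-\eta$. With sufficiently large absolute constants $C_0,C_1$, set
$$J=\lceil\log_4D\rceil,\qquad \kappa=28(J+1)\big(D+\sqrt{mD}\big),\qquad a^2=2(J+1)\kappa/\eta,$$
$$\nu=C_0\sigma_0\sqrt\Lambda,\qquad A=C_1\nu\Lambda^{5/2}\eta^{-1/2},\qquad T=2A(1+\rho)/\eta .$$

**Memories.** For each level $j=0,\dots,J$, fix a $1$-net $\mathcal N_j$ of the ball of radius $2^j$, contained in that ball, with $|\mathcal N_j|\le(3\cdot2^j)^d$. A *memory* at level $j$ is a sequence $R=(z_1,\dots,z_k)$ in $\mathcal N_j$ with $k\le m$.

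For $I\subset[k]$, let $\theta_I$ be the unit vector in the direction of $\sum_{l\in I}z_l$, or $0$ if this sum vanishes. Give $I$ the weight
$$\omega_R(I)=m^{-|I|}\;2^{\#\{l\in[k]\setminus I\;:\;\langle z_l,\,\theta_{I\cap[l-1]}\rangle>2\}} .$$
The *admissible* vectors for $R$ are
$$C_j(R)=\Big\{x:\ \|x\|\le2^j,\ \ \sum_{I\subset[k]}\omega_R(I)\,\mathbf 1\{\langle x,\theta_I\rangle>1\}\le\frac1m\Big\}.\tag{5}$$

**The set $K$.** A *play* is a process with finitely many steps on a finite probability space. It starts with empty memories $R_0,\dots,R_J$. Each step is either idle or proceeds as follows.

1. A client $i$ that has not yet moved is selected, together with vectors $x_i^j\in C_j(R_j)$ for $j=0,\dots,J$.
2. For each $j$, a fresh independent coin is tossed. With probability $4^j/a^2$, the point of $\mathcal N_j$ nearest to $x_i^j$ is appended to $R_j$. Ties are broken by a fixed rule.

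The choices may depend on past coins and on auxiliary randomness, but not on current or future coins. Let $u_i=\sum_jx_i^j$, with $u_i=0$ if client $i$ never moves. Define $K$ as the closure of the set of matrices $(\mathbb Eu_1,\dots,\mathbb Eu_m)$ over all plays.

A random choice between two plays is a play, so $K$ is convex. It is also compact and contains $0$. Plays serve only to define this fixed set. They involve no data, and the clients do not run them.

**Intuition.** The $i$-th row of $\nabla\mathcal L$ is the pull of client $i$ on the estimate. The Huber loss limits the length of each pull. Benign pulls have length about $\sigma_0\sqrt d$, so Byzantine clients can all pull that hard in one direction.

Rule (5) instead closes a direction once many stored vectors have pointed along it. The total weight stays bounded, so a suitably scaled fresh Gaussian vector remains admissible. Few vectors are stored, so the memories can encode little about the benign data, even when the adversary knows those data.

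**Notations.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The notation $\tilde O$ hides logarithmic factors, and $\|\cdot\|$ is the Euclidean norm.

## 3 Theoretical Analysis for Gradient Aggregation

For $\epsilon\le1/2-\eta$, put
$$\epsilon'=\frac{\epsilon}{1-\eta}\le\frac{1-\eta}2,\qquad \Delta=\frac{\epsilon'T+A(\epsilon'+\rho)}{1-\epsilon'} .$$
Substituting the parameters gives
$$\Delta\le\frac{10A}{\eta}(\epsilon+\rho)\lesssim\frac{\sigma_0\Lambda^3}{\eta^{3/2}}\Big(\epsilon+\sqrt{\frac Dm}\Big).\tag{6}$$

**Theorem 1.** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For every $\epsilon\le1/2-\eta$, every attack and every $w\in\mathcal W$, the minimum in (4) is attained, and every minimizer satisfies
$$\|g(w)-\nabla F(w)\|\le\Delta .$$
If $F$ is also $\mu$-strongly convex and $L$-smooth, then the iterates (2) satisfy
$$\|w_t-w^*\|\le(1-\mu/L)^t\|w_0-w^*\|+\Delta/\mu .$$

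For $\sigma_0=\sigma/\sqrt n$ and fixed $\eta$, this gives
$$\Delta=\tilde O\Big(\sigma\Big(\frac\epsilon{\sqrt n}+\sqrt{\frac dN}\Big)\Big),$$
which matches (1). No relation between $m$ and $d$ is needed.

## 4 Theoretical Analysis for Model Aggregation

Because $\Omega$ is convex, it can also be combined with convex local losses. Let $F_1,\dots,F_m:\mathbb R^d\to[0,\infty)$ be convex. For $i\notin\mathcal B$, $F_i$ is the local empirical loss. For $i\in\mathcal B$, it is any such function chosen by the adversary, for example a loss on poisoned data. Consider the convex program
$$\min_{w,w_1,\dots,w_m\in\mathbb R^d}\ \sum_{i=1}^mF_i(w_i)+\Omega(w_1-w,\dots,w_m-w).\tag{7}$$

**Theorem 2.** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. Suppose that

- $F$ is $\mu$-strongly convex;
- $\mathcal W$ contains the ball of radius $2\Delta/\mu$ around $w^*$;
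- $\epsilon\le1/2-\eta$ and $\epsilon+\rho\le\mu/(20L)$.

Then (7) has a solution, and the shared model $\hat w$ of every solution satisfies
$$\|\hat w-w^*\|\le2\Delta/\mu .$$

For Gaussian mean estimation, take $F_i(w)=\frac12\|w-X_i\|^2$, where $X_i$ is the local mean. Then (7) reduces to (4), and Theorem 1 gives the nearly minimax rate without the condition on $\epsilon+\rho$. These guarantees concern the shared model, not every individual $w_i$.

## 5 Implementation

The quantity $\max_{U\in K}\langle U,O\rangle$ is the value of a finite-horizon decision problem. Its state consists of the memories and the set of clients that have moved. A move of client $i$ earns $\langle u_i,O_i\rangle$. Backward induction approximates the value and a maximizer to any accuracy, after which (4) and (7) are ordinary convex minimization problems.

The number of states is exponential, so this is not a practical algorithm. A polynomial-time aggregator with the guarantee of Theorem 1 is also not expected, whether convex or not. Theorem 1 covers Gaussian messages with unknown covariance. For these, statistical query lower bounds indicate that efficient algorithms need roughly quadratically many messages in $d$ to reach error $o(\sqrt\epsilon)$ [8]; see also [9].

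## 6 Comparison with Related Work

The table lists the error caused by the attack, without logarithmic factors.

| Method | Attack term | Jointly convex loss | Polynomial time |
|---|---|---|---|
| Huber loss [1] | $\epsilon\sqrt{d/n}$ | Yes | Yes |
| Sum-of-norms penalty [5] | $\epsilon\sqrt{d/n}$ | Yes | Yes |
| Filtering of local gradients [10, 11] | $\sqrt{\epsilon/n}$ | No | Yes |
| Tukey median, Gaussian data [3] | $\epsilon/\sqrt n$ | No | No |
| **This paper** | $\epsilon/\sqrt n$ | Yes | No |

The rate (1) itself is not new. Depth-based estimators attain it, and [7] obtains nearly minimax rates by filtering in its multi-task model. To our knowledge, no jointly convex loss or convex regularizer was known to attain it against an adversary who sees the data.

Joint convexity is essential to the question, since any estimator $\hat s$ minimizes the convex function $s\mapsto\|s-\hat s\|^2$. The convex programs of [12], for instance, are convex in the parameter but not in the data. Charikar, Steinhardt and Valiant [13] couple individual models through a convex trace penalty, and combine it with iterative outlier removal.

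Our proof draws on several earlier ideas.

- Writing the Huber loss with outlier variables, as in (3), is standard [14].
- Indexing exponentially weighted experts by sets of mistakes comes from Ben-David, Pál and Shalev-Shwartz [15]. We combine it with the perceptron bound [16].
- Random subsampling of adaptively chosen sequences is studied in [17].
- Subspaces of geometrically decreasing dimension appear in the estimator of Lai, Rao and Vempala [18].
- Lemma 2 is modeled on the exchange property of matroids, and Lemma 4 uses Talagrand's comparison theorem [19].

## 7 Conclusion

We have shown that convex loss minimization can be optimal in both the attack ratio and the dimension, up to logarithmic factors and without knowing $\epsilon$. This does not refute the conjecture of [1] that no aggregator has all five properties listed there. Our loss is expensive to evaluate, and our factor $\eta^{-3/2}$ near $\epsilon=1/2$ is worse than their $(1-2\epsilon)^{-1/2}$. It remains open how far this factor and the logarithmic factors can be reduced.

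## References

[1] P. Zhao, F. Yu, Z. Wan. A Huber loss minimization approach to Byzantine robust federated learning. arXiv:2308.12581.

[2] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.

[3] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist., 2018.

[4] L. Li, W. Xu, T. Chen, G. Giannakis, Q. Ling. RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets. AAAI, 2019.

[5] Y. Duan, K. Wang. Adaptive and robust multi-task learning. Ann. Statist., 2023.

[6] A. Prasad, S. Balakrishnan, P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927.

[7] Y. Tian, M. Li, M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681.

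[8] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA, 2019.

[9] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.

[10] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[11] B. Zhu et al. Byzantine-robust federated learning with optimal statistical rates and privacy guarantees. arXiv:2205.11765.

[12] J. Depersin, G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995.

[13] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[14] Y. She, A. Owen. Outlier detection using nonconvex penalized regression. JASA, 2011.

[15] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

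[16] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[17] O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. PODS, 2020.

[18] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Common Lemmas

We first record three properties of memories.

**(M1)** If $R'$ is a subsequence of $R$, then $C_j(R)\subset C_j(R')$. Indeed, a set $I$ of entries of $R'$ has the same direction in both memories, and $\omega_{R'}(I)\le\omega_R(I)$.

**(M2)** Every memory arising in a play has total weight $Z(R)=\sum_I\omega_R(I)\le5$. To see this, append the rounding $z$ of an admissible $x$. The new sets containing $z$ have total weight $Z/m$. An old set doubles its weight only if $\langle z,\theta_I\rangle>2$, which implies $\langle x,\theta_I\rangle>1$. By (5), the doublings add at most $1/m$. Hence $Z+1$ grows by a factor of at most $1+1/m$. It starts at $2$, so $Z\le2e-1<5$.

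**(M3)** The set $C_j(R)$ is compact. It contains every vector of norm at most $2^j$ that is orthogonal to all entries of $R$. Moreover, $C_0(R)$ is the whole unit ball. These facts follow directly from (5).

A *state* is a tuple $\mathbf R=(R_0,\dots,R_J)$ of memories, each of total weight at most $5$. Define
$$\tau(\mathbf R)=\max_j\frac{|R_j|}{4^j},\qquad \mathcal C(\mathbf R)=\sum_{j=0}^J\operatorname{conv}C_j(R_j),$$
where the sum is a Minkowski sum. A matrix $E$ with rows $e_1,\dots,e_m$ is *regular* if
$$\#\{i:e_i\notin\mathcal C(\mathbf R)\}\le\kappa\,\tau(\mathbf R)\quad\text{for every state }\mathbf R,\tag{8}$$
$$\Big\|\sum_{i\notin S}e_i\Big\|\le|S|+\sqrt{mD}\quad\text{for every }S\subset[m].\tag{9}$$

**Lemma 1 (small sums).** For all $U\in K$ and $S\subset[m]$,
$$\Big\|\sum_{i\in S}U_i\Big\|\le(J+1)\Big(3|S|+2a\sqrt{|S|\log_2(10m)}\Big).$$

**Lemma 2 (exchange).** Let $E$ be regular, $U\in K$ and $S\subset[m]$. There is a set $\mathcal X$ with $|\mathcal X|\le\eta|S|$ such that, for each $i\in S\setminus\mathcal X$, the following matrix belongs to $K$: row $i$ is $e_i/2$, the other rows in $S$ are those of $U$, and all remaining rows are zero.

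For convex functions $F_1,\dots,F_m:\mathbb R^d\to[0,\infty)$, define the convex function
$$\Phi(w)=\frac1m\min_O\Big\{\sum_iF_i(w+O_i)+\Omega(O)\Big\}.$$
The minimum is attained because $\Omega(O)\ge T\sum_i\|O_i\|$.

**Lemma 3 (subgradients).** Let $E$ be regular. Suppose that for each $i\notin\mathcal B$, $F_i$ is differentiable at $w$ and
$$\|\nabla F_i(w)+\nu e_i/2-c\|\le\nu\rho,$$
where $c$ is a vector with $\|c\|+\nu\rho<T$. Then for each $z\in\partial\Phi(w)$ there is $t\in[0,\epsilon']$ with
$$\|z-(1-t)c\|\le(1-\epsilon')\Delta .$$

Call a random matrix $Y$ *$k$-sub-Gaussian* if $\mathrm P(|\langle H,Y\rangle|>s\|H\|_F)\le2e^{-s^2/k^2}$ for all matrices $H$ and all $s>0$.

**Lemma 4 (regularity).** If $Y\in\mathbb R^{m\times d}$ is $k$-sub-Gaussian and $C$ is a sufficiently large absolute constant, then $Y/(Ck\sqrt\Lambda)$ is regular with probability at least $1-e^{-D}$.

**Lemma 5 (uniformity).** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For every $w\in\mathcal W$, there is a matrix $E$ such that $E$ and $-E$ are regular and
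$$\|G_i(w)-\nabla F(w)-\nu e_i/2\|\le\nu\rho\quad\text{for all }i\in[m].$$

### A.1 Proof of Lemma 1

It suffices to treat a matrix $U$ that comes from a play. Fix a unit vector $v$, a level $j$ and a number $s>0$. Write $b=2^j$ and $q=\log_2(10m)$.

Consider any outcome of the play. Let $P$ be the set of positions $l$ in the final memory $R_j$ with $\langle z_l,v\rangle\ge2+s$. We claim that
$$|P|\le b^2q/s^2.\tag{10}$$
Suppose $P\neq\emptyset$. Build $I\subset P$ in increasing order, including $l$ exactly when $\langle z_l,\theta_{I\cap[l-1]}\rangle\le2$. The first element of $P$ is included.

Let $y_r$ be the sum of the first $r$ included vectors. Then
$$\|y_{r+1}\|^2\le\|y_r\|^2+4\|y_r\|+b^2\le(\|y_r\|+2)^2+b^2,$$
so induction gives $\|y_r\|\le2r+b\sqrt r$. Since $\langle y_r,v\rangle\ge(2+s)r$, we obtain $|I|\le b^2/s^2$.

Each element of $P\setminus I$ doubles the weight of $I$. By (M2), $m^{-|I|}2^{|P|-|I|}\le5$. Thus $|P|\le|I|\log_2(2m)+\log_25\le|I|q$, which proves (10).

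If $\langle x_i^j,v\rangle\ge3+s$, then the rounding of $x_i^j$ has inner product at least $2+s$ with $v$. Conditionally on everything up to the choice of $x_i^j$, this rounding is stored with probability $b^2/a^2$. Taking expectations in (10) therefore gives
$$\mathbb E\,\#\{i:\langle x_i^j,v\rangle\ge3+s\}\le a^2q/s^2 .$$
Consequently,
$$\mathbb E\sum_{i\in S}\langle x_i^j,v\rangle\le3|S|+\int_0^\infty\min\{|S|,a^2q/s^2\}\,ds=3|S|+2a\sqrt{|S|q}.$$
Sum over $j$ and maximize over $v$. ∎

### A.2 Proof of Lemma 2

First suppose that $U$ comes from a play. We can *remove* a client by making its step idle, while still generating its choices and coins as auxiliary randomness. All other clients make the same choices as before. The new memories are subsequences of the old ones, so by (M1) the result is again a play.

Remove all clients outside $S$, and let $\mathbf R$ be the final state. Since $\mathbb E|R_j|\le|S|4^j/a^2$, we have $\mathbb E\tau(\mathbf R)\le(J+1)|S|/a^2$. Put $p_i=\mathrm P(e_i\notin\mathcal C(\mathbf R))$. By (8),
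$$\sum_ip_i\le\kappa(J+1)|S|/a^2=\eta|S|/2 .$$
Hence $\mathcal X=\{i:p_i>1/2\}$ has at most $\eta|S|$ elements.

Fix $i\in S\setminus\mathcal X$. Remove client $i$ as well, and let it move in a new final step. At that time $\mathbf R$ is known from the auxiliary randomness, and the actual memories are subsequences of those in $\mathbf R$.

On the event $e_i\in\mathcal C(\mathbf R)$, there are finitely supported random vectors $x^j\in C_j(R_j)$ whose sum has conditional mean $e_i$. They are admissible by (M1). On this event, client $i$ uses them with probability $1/(2(1-p_i))\le1$. In all other cases it uses zero vectors. Its expected row is $e_i/2$, and the other rows in $S$ are unchanged.

A general $U\in K$ is a limit of matrices that come from plays. Pass to a subsequence on which $\mathcal X$ is constant, and use the closedness of $K$. ∎

### A.3 Proof of Lemma 3

Let $O$ attain the minimum defining $\Phi(w)$. Then $(mz,0)$ is a subgradient of the joint objective at $(w,O)$. By the sum rule for finite convex functions, there is a matrix $V$ with
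$$z=-\frac1m\sum_iV_i,\qquad -V_i\in\partial F_i(w+O_i),\qquad V_i=\nu U_i+Tv_i .$$
Here $U$ maximizes $\langle\cdot,O\rangle$ over $K$, each $\|v_i\|\le1$, and $v_i=O_i/\|O_i\|$ whenever $O_i\ne0$.

Apply Lemma 2 to $U$ and $S_0=\{i:O_i\ne0\}$. Suppose that some $i\in S_0$ lies outside $\mathcal B\cup\mathcal X$. Comparing $U$ with the exchanged matrix gives $\langle U_i,O_i\rangle\ge\langle e_i/2,O_i\rangle$. Hence
$$\langle V_i,O_i\rangle\ge\langle\nu e_i/2,O_i\rangle+T\|O_i\| .$$
On the other hand, monotonicity of $\partial F_i$ gives
$$\langle V_i,O_i\rangle\le\langle-\nabla F_i(w),O_i\rangle\le\langle\nu e_i/2,O_i\rangle+(\|c\|+\nu\rho)\|O_i\| .$$
These inequalities contradict $\|c\|+\nu\rho<T$. Therefore $S_0\subset\mathcal B\cup\mathcal X$.

The set $S=S_0\cup\mathcal B$ thus satisfies $|S|\le\epsilon m+\eta|S|$, so $t=|S|/m\le\epsilon'$. For $i\notin S$ we have $V_i=-\nabla F_i(w)$. By (9) and Lemma 1,
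$$\|z-(1-t)c\|\le tT+\nu\rho+\frac\nu2(t+\rho)+\nu(J+1)\Big(3t+2\sqrt{\frac{a^2t\log_2(10m)}m}\Big).$$
Now $a^2/m=56(J+1)^2(\rho^2+\rho)/\eta$, and
$$\sqrt{t(\rho^2+\rho)}\le\rho+\sqrt{t\rho}\le2(t+\rho).$$
Both $J+1$ and $\log_2(10m)$ are $O(\Lambda)$. For sufficiently large $C_1$, we conclude that
$$\|z-(1-t)c\|\le tT+A(t+\rho)\le(1-\epsilon')\Delta.\qquad∎$$

### A.4 Proof of Lemma 4

We use Talagrand's comparison theorem in the following form [19, Theorems 8.5.5 and 8.6.1]. Let $Y$ be $k$-sub-Gaussian, let $\Gamma$ be a standard Gaussian matrix of the same size, and let $\mathcal H$ be a bounded set of matrices containing $0$. Then, with probability at least $1-2e^{-u}$,
$$\sup_{H\in\mathcal H}\langle H,Y\rangle\lesssim k\Big(\mathbb E\sup_{H\in\mathcal H}\langle H,\Gamma\rangle+\sqrt u\sup_{H\in\mathcal H}\|H\|_F\Big).\tag{11}$$
Write $E=Y/(Ck\sqrt\Lambda)$.

**Step 1: sums of rows.** For a nonempty set $S$, apply (11) to the matrices whose rows in $S$ equal a common vector of norm at most $1$, and whose other rows vanish. This gives
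$$\Big\|\sum_{i\in S}Y_i\Big\|\lesssim k\sqrt{|S|(d+u)}.$$
Take $u=D+4|S|\Lambda$ and a union bound over $S$. Apply the bound once more with $S=[m]$ and $u=D+3$. For large $C$, with probability at least $1-e^{-D}/2$,
$$\Big\|\sum_{i\in S}e_i\Big\|\le\tfrac12\big(|S|+\sqrt{|S|D}\big)\ \text{ for all }S,\qquad\Big\|\sum_{i=1}^me_i\Big\|\le\tfrac12\sqrt{mD}.$$
This proves (9). It also gives $\|e_i\|\le\sqrt D\le2^J$ for every $i$, which proves (8) when all memories are empty.

**Step 2: one subspace and one memory.** Fix a level $\ell$, a memory $R$ at that level with $Z(R)\le5$, and an orthogonal projector $\Pi$ of rank at most $4^\ell$. Let
$$\mathcal A=\operatorname{conv}\big(C_\ell(R)\cap\operatorname{range}\Pi\big).$$
We claim that for $u\ge1$, with probability at least $1-2e^{-u}$,
$$\sum_i\operatorname{dist}\big(\Pi e_i,\tfrac12\mathcal A\big)^2\lesssim\frac{u}{C^2\Lambda}.\tag{12}$$

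Let $\gamma$ be a standard Gaussian vector, and put $x=\Pi\gamma/(4\sqrt\Lambda)$. Gaussian concentration gives $\mathrm P(\|x\|>2^\ell)\le e^{-9\Lambda/2}$. For each $I$, we have $\mathrm P(\langle x,\theta_I\rangle>1)\le e^{-8\Lambda}$. Markov's inequality, applied to the sum in (5), now gives
$$\mathrm P(x\notin\mathcal A)\le e^{-9\Lambda/2}+5me^{-8\Lambda}\le\frac1{3m^2d^2}.$$
Since $0\in\mathcal A$ and $\mathbb E\|\gamma\|^4\le3d^2$, the Cauchy–Schwarz inequality yields
$$\mathbb E\operatorname{dist}\big(\Pi\gamma,4\sqrt\Lambda\,\mathcal A\big)^2\le1/m .$$

For a matrix $B$, let
$$f(B)=\Big(\sum_i\operatorname{dist}\big(\Pi B_i,4\sqrt\Lambda\,\mathcal A\big)^2\Big)^{1/2}.$$
The function $f$ is convex, $f(0)=0$, and $\mathbb Ef(\Gamma)\le1$. The closed convex set $\{f\le\sqrt u\}$ contains the Frobenius ball of radius $\sqrt u$. Its gauge $p$ is therefore the support function of a set $\mathcal H\ni0$ contained in the ball of radius $1/\sqrt u$.

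By convexity, $p\le\max\{1,f/\sqrt u\}$, so $\mathbb Ep(\Gamma)\le2$. Thus (11) gives $p(Y)\le C'k$ with probability at least $1-2e^{-u}$, for an absolute constant $C'$. Equivalently, $f(Y/(C'k))\le\sqrt u$. Rescaling proves (12) whenever $C\ge8C'$.

**Step 3: subspaces associated with a state.** Let $\mathbf R$ be a state with $\tau=\tau(\mathbf R)>0$. Choose the integer $h$ with $4^{h-1}<\tau\le4^h$. Then $-J\le h\le\lceil\log_4m\rceil$, and $|R_j|\le4^{h+j}$ for all $j$.

Let $W_0=\{0\}$, and let $W_j$ be the span of all entries of $R_1,\dots,R_j$. Put
$$j_*=\min\{J,\max\{0,J-h-1\}\}.$$
For $j<j_*$, let $\Pi_j$ project onto $W_{j+1}\cap W_j^\perp$, and set $\ell(j)=j+h+1$. Let $\Pi_{j_*}$ project onto $W_{j_*}^\perp$, and set $\ell(j_*)=J$. These projectors sum to the identity. From now on, ignore those that are zero.

For $j<j_*$, we have $1\le\operatorname{rank}\Pi_j\le|R_{j+1}|\le4^{\ell(j)}$ and $\ell(j)<J$. Also, $\operatorname{rank}\Pi_{j_*}\le d\le4^J$. Hence the $\ell(j)$ are distinct levels in $\{0,\dots,J\}$, and Step 2 applies to
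$$\mathcal A_j=\operatorname{conv}\big(C_{\ell(j)}(R_{\ell(j)})\cap\operatorname{range}\Pi_j\big).$$

**Step 4: a union bound over states.** Given $h$ and $j$, the pair $(\Pi_j,\mathcal A_j)$ is determined by $R_1,\dots,R_{\min\{j+1,J\}}$ and $R_{\ell(j)}$. In every case, $\ell(j)\le j+\max\{h+1,0\}$. The length bounds of these memories therefore sum to at most
$$\tfrac{16}3\,4^{h+j}+4^{h+j}(1+4^{h+1})\le M_{h,j}:=7\cdot4^{h+j}(1+4^h).$$
Every index under consideration has $h+j+1\ge0$, so $M_{h,j}\ge1$.

Each position in a memory is either blank or a net point. This leaves at most $(4\cdot2^J)^d\le e^{2d\Lambda}$ choices per position. Thus there are at most $e^{2M_{h,j}d\Lambda}$ possible pairs $(\Pi_j,\mathcal A_j)$. There are $O(\Lambda^2)$ choices of $(h,j)$.

Apply (12) to all these pairs with $u=C''M_{h,j}D\Lambda$. Choose the absolute constant $C''$ large, and then choose $C$ large. With probability at least $1-e^{-D}/2$, simultaneously for all states with $\tau>0$ and all $j$,
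$$\sum_i\operatorname{dist}\big(\Pi_je_i,\tfrac12\mathcal A_j\big)^2\le M_{h,j}D/4.\tag{13}$$

**Step 5: decomposing the rows.** Write $\Pi_je_i=x_i^j+y_i^j$, where $x_i^j$ is the nearest point of $\frac12\mathcal A_j$. Both terms lie in the range of $\Pi_j$, which is orthogonal to $W_j$.

Suppose that $\|y_i^j\|\le2^j/2$ for all $j$. By (M3), $2y_i^j\in C_j(R_j)$. Also, $2x_i^j\in\operatorname{conv}C_{\ell(j)}(R_{\ell(j)})$. Each level receives at most one $x$-term and one $y$-term, and its admissible set contains $0$. By convexity,
$$e_i=\sum_j(x_i^j+y_i^j)\in\mathcal C(\mathbf R).$$

By (13), for each $j$, at most $M_{h,j}D/4^j\le28D\tau(1+4\tau)$ rows have $\|y_i^j\|>2^j/2$. Therefore the number of rows outside $\mathcal C(\mathbf R)$ is at most
$$\min\big\{m,\ 28(J+1)D\tau+112(J+1)D\tau^2\big\}\le28(J+1)D\tau+\tau\sqrt{112(J+1)mD}\le\kappa\tau .$$
This proves (8). ∎

### A.5 Proof of Lemma 5

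Fix a point $w$ of the net of $\mathcal W$. Put $\xi_i=(G_i(w)-\nabla F(w))/\sigma_0$ and $b=5\sqrt{D+\ln m}$. By Assumption 2, $\xi_i$ is centered and has covariance at most $I$. For unit vectors $v$ and $0\le s\le b$, Chernoff's bound gives $\mathrm P(\langle v,\xi_i\rangle>s)\le e^{-s^2/2}$. A $1/2$-net of the sphere then gives
$$\mathrm P(\|\xi_i\|>b)\le5^de^{-b^2/8}\le e^{-D}/m .$$

Let $Y_i=\xi_i\mathbf 1\{\|\xi_i\|\le b\}$. These vectors are independent and satisfy $\mathrm P(|\langle v,Y_i\rangle|>s)\le2e^{-s^2/2}$ for all $s$. By Cauchy–Schwarz, $\|\mathbb EY_i\|\le1/\sqrt m$, so $\|\mathbb EY\|_F\le1$. Hoeffding's inequality for independent centered sub-Gaussian variables now shows that $Y$ is $O(1)$-sub-Gaussian.

Set $E=2\sigma_0Y/\nu$, and apply Lemma 4 to $Y$ and $-Y$. For large $C_0$, with probability at least $1-3e^{-D}$, both $E$ and $-E$ are regular and $Y_i=\xi_i$ for all $i$. The union bound over the net costs $3N_ce^{-D}\le\delta$.

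Finally, by Assumption 1, passing from any $w\in\mathcal W$ to its nearest net point changes $G_i-\nabla F$ by at most $\sigma_0/\sqrt m\le\nu\rho$. ∎

## Appendix B. Proof of Theorem 1

We use the following observation. Suppose that a finite convex function $\Phi$ satisfies $\langle z,y-y_0\rangle>0$ whenever $\|y-y_0\|=r$ and $z\in\partial\Phi(y)$. Then $\Phi$ increases strictly along each ray from $y_0$ beyond radius $r$. Hence it has a minimizer, and all minimizers lie within distance $r$ of $y_0$.

Work on the event of Lemma 5. Fix $w\in\mathcal W$ and the corresponding matrix $E$. Take $F_i(y)=\frac12\|y-X_i\|^2$, so that
$$m\Phi(y)=\mathcal L(X_1-y,\dots,X_m-y).$$
Since $1-2\epsilon'\ge\eta$,
$$T-\Delta=\frac{(1-2\epsilon')T-A(\epsilon'+\rho)}{1-\epsilon'}\ge A(1+\rho)>\nu\rho .$$

Choose $r$ with $\Delta<r<T-\nu\rho$, and let $\|y-\nabla F(w)\|=r$. For $i\notin\mathcal B$, we have $\nabla F_i(y)=y-G_i(w)$. Thus Lemma 3 applies at $y$ with $c=y-\nabla F(w)$. For every $z\in\partial\Phi(y)$,
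$$\langle z,c\rangle\ge(1-\epsilon')\,r\,(r-\Delta)>0 .$$
All minimizers therefore lie within distance $r$ of $\nabla F(w)$. Letting $r$ decrease to $\Delta$ proves the first claim.

For the second claim, the map $w\mapsto\Pi_{\mathcal W}(w-\nabla F(w)/L)$ fixes $w^*$ and is a contraction with factor $1-\mu/L$. Hence
$$\|w_{t+1}-w^*\|\le(1-\mu/L)\|w_t-w^*\|+\Delta/L .$$
Iterating completes the proof. ∎

## Appendix C. Proof of Theorem 2

Work on the event of Lemma 5, and let $r=2\Delta/\mu$. Since $w^*$ is interior to $\mathcal W$, we have $\nabla F(w^*)=0$. By (6), $\Delta\le5(\epsilon+\rho)T$, so $Lr\le T/2$. Also, $\nu\rho\le T/4$.

Let $\|w-w^*\|=r$, and put $c=\nabla F(w)$. Then $\|c\|+\nu\rho<T$, so Lemma 3 applies with the regular matrix $-E$ from Lemma 5. Strong convexity gives $\langle c,w-w^*\rangle\ge\mu r^2$. Therefore, for every $z\in\partial\Phi(w)$,
$$\langle z,w-w^*\rangle\ge(1-\epsilon')\,r\,(\mu r-\Delta)>0 .$$

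By the observation in Appendix B, $\Phi$ has a minimizer, and all its minimizers lie within distance $r$ of $w^*$. These minimizers are exactly the shared models of the solutions of (7). ∎
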